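\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Cone collapse under nonnegative latent activations\\ in order-preserving encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Positive activations such as the sigmoid have been recommended for encoders that must preserve the order of dot products. We ask how far apart the codes of such an encoder can point. Suppose that unit vectors in $\R^n$ receive nonnegative codes in $\R^m$, and that no comparison with a gap of at least $\eps$ is reversed. For $m=4n$ and small $\eps$, we show that the largest possible average cosine distance between codes is $\Theta(1/n)+\exp(-\Theta(1/\sqrt\eps))$. For wider layers, up to nearly quadratic width, the exponent becomes $\sqrt{n/(\eps m)}$, and our bounds on the exponential term differ by a further factor $\log(m/n)$. The upper bound holds for every measurable encoder, and the lower bound comes from a logarithmic spiral. The same law governs the average variance of a unit in a tanh layer. When $\eps=0$, the optimum is exactly $1/(n+1)$ for all $n<m<n(n+3)/2$.

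\section{Introduction}
A recommender system that ranks items by dot products of latent codes needs an encoder that respects the ranking given by the original features. In [Susman] it is shown that an encoder which preserves this ranking, preserves non-zero vectors and reduces dimension must satisfy $f(0)\ne0$. Sigmoid-like latent activations are recommended there because they are positive. This leaves open how large the offset of a positive code must be in comparison with the part that varies with the input. If the offset dominates, all codes lie in a narrow cone and the ranking is carried by the low-order digits of the scores. We therefore ask how widely a nonnegative encoder can spread its codes while preserving order. The answer depends on the feature dimension $n$, the width $m$ and the tolerated slack $\eps$, mainly through
$$\lambda=\sqrt{\frac{n}{\eps m}}.$$
Proposition 1 shows that the best spread decays exponentially in $\lambda$ until it reaches a floor between $1/n$ and $m/n^2$.

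Narrow cones are well documented in learned representations, where they are measured by the average cosine between codes [Ethayarajh]. In [Liang], two random sigmoid layers are observed to give an average cosine of $0.99$, and a random ReLU layer is proved to contract angles. Those results concern particular weights. Our upper bound holds for all weights, depths and training procedures. The theory of ordinal embedding shows that maps which preserve distance comparisons exactly, between spaces of equal dimension, are similarities [Kleindessner, Arias-Castro]. Recent work bounds the accuracy of embeddings below the true dimension [Arvanitakis, Sao]. Neither line of work constrains the range of the code. Kashin representations [Kashin, Lyubarskii] do constrain it, giving each unit vector $O(n)$ coefficients of size $O(n^{-1/2})$, but they are designed for reconstruction and do not preserve dot products. Proposition 2 determines what that extra requirement costs. To our knowledge this trade-off has not been studied before.

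Several ideas in the proofs are borrowed. Rotation through an angle proportional to the logarithm of a magnitude goes back to [John] and is closely related to the Kalton--Peck map [Kalton--Peck]. It shows that near-isometries of the $n$-ball can drift from isometries by an amount logarithmic in $n$, which is the worst possible [Matou\v{s}kov\'a, Kalton]. The fact that a slow spiral into an extra dimension has only second-order distortion is used in [Mahabadi]. We also use the truncation of [Lyubarskii], the tensor power method for rank bounds [Welch, Alon], and greedy selection in the manner of [Dvoretzky--Rogers]. The main new step is Lemma 2, which transports derivatives of an arbitrary encoder from dense inputs to sparse ones, where they conflict with nonnegativity.

\section{Desired behavior of the encoder}
Let $S$ be the unit sphere of $\R^n$, with $n\ge3$. Here $n$ is the dimension of the space spanned by the features. That space may lie in a much larger input space, so a width $m>n$ can still be a compression. An encoder is a Borel map $f:S\to\R^m$, and its score is $K(x,u)=\ip{f(x)}{f(u)}$. We consider three properties.

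\begin{enumerate}
\item $f(x)\in[0,\infty)^m$ for all $x\in S$.

This holds whenever the latent activation is a sigmoid, ReLU or softplus. Nothing is assumed about the earlier layers.

\item If $x,u,v\in S$ and $\ip xu+\eps\le\ip xv$, then $K(x,u)\le K(x,v)$.

For $\eps=0$ this is the ordering property of [Susman], restricted to normalized features. For $\eps>0$, near ties may be resolved either way. Ranking by latent cosine similarity is covered by passing to $f/\|f\|$.

\item $f(x)\ne0$ for all $x\in S$.

This is also taken from [Susman]. It makes angles between codes well defined.
\end{enumerate}

For independent uniform $x,u\in S$, the \emph{spread} of $f$ is
$$\kappa(f)=1-\E\,\frac{K(x,u)}{\|f(x)\|\,\|f(u)\|}.$$
Equivalently, it is the total variance of $f(x)/\|f(x)\|$. Let $\kappa(n,m,\eps)$ be its supremum over encoders with Properties 1--3. Without Property 1, the identity map would have spread $1$.

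Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute.

\section{Results}
In the first two lemmas we assume
\begin{equation}\label{eq:range}
n\ge n_0,\qquad n\le m\le \frac{n^2}{\log^2n},\qquad \frac1n\le\eps\le \frac{c_0n}{m},
\end{equation}
where $c_0\le1/100$ is a sufficiently small absolute constant and $n_0$ is a sufficiently large one. We put $k=\lfloor n/2\rfloor$. The first lemma turns ordinal information into numerical information.

\begin{lemma}
Assume \eqref{eq:range}, and let $f$ have Properties 1--3 and $\kappa(f)>2/n$. Then there are a non-zero $b\in[0,\infty)^m$ with $\kappa(f)\le8/\|b\|^2$, a Borel map $F:\{y\in\R^k:\|y\|\le0.4\}\to\R^m$, and a function $\psi\in C^2[-0.6,0.6]$ such that for all $y,y'$,
\begin{equation}\label{eq:F}
b+F(y)\in[0,\infty)^m,\qquad \ip{F(y)}{F(y')}=\psi(\ip y{y'})+O(\eps).
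\end{equation}
Moreover $\psi(0)=O(\eps)$, $\psi'(0)\ge1/2$ and $|\psi|+|\psi'|+|\psi''|\le C$.
\end{lemma}

\begin{proof}
\emph{Step 1: comparing different users.} We claim that for $|t|\le0.6$ and $x,u,y,v\in S$,
\begin{equation}\label{eq:chain}
\ip xu\le t\ \text{ and }\ \ip yv\ge t+5\eps\quad\Longrightarrow\quad K(x,u)\le K(y,v).
\end{equation}
Choose $w\in S$ orthogonal to $x$ and $y$. Since $2(0.64)^2<1$, there are $z,z'\in S$ with
$$\ip zx=t+\eps,\quad \ip zw=t+2\eps,\quad \ip{z'}w=t+3\eps,\quad\ip{z'}y=t+4\eps.$$
Property 2 and the symmetry of $K$ give
$$K(x,u)\le K(x,z)\le K(z,w)\le K(w,z')\le K(z',y)\le K(y,v).$$

\emph{Step 2: removing long codes.} Call a pair $(x,u)$ \emph{ordinary} if $|\ip xu|\le1/2$. Let $a$ and $a+M$ be the infimum and supremum of $K$ over ordinary pairs. By \eqref{eq:chain} both are finite, and $\|f(x)\|^2\ge a$ for all $x$. Call $x$ \emph{bad} if $\|f(x)\|^2>a+(m+2)M$, and \emph{good} otherwise.

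If $m+2$ bad points $x_i$ were pairwise ordinary, the matrix $(K(x_i,x_j)-a)$ would be strictly diagonally dominant and yet have rank at most $m+1$. Taking a maximal pairwise ordinary family of bad points, we obtain at most $m+1$ points $z_j$ such that every bad $x$ has $|\ip x{z_j}|>1/2$ for some $j$. In particular the bad set has measure $O(me^{-cn})$.

Let $\tilde f$ equal $f$ at good points and equal the code of one fixed good point elsewhere. Let $\tilde K$ be its score. An ordinary pair of good points has codes at squared distance at most $2(m+2)M$, and any two good points form ordinary pairs with a common good point. So the image of $\tilde f$ has squared diameter $O(mM)$, and $\tilde K=a+O(mM)$ everywhere. Here $M>0$, since otherwise $\tilde f$ would be constant and $\kappa(f)=O(me^{-cn})$.

\emph{Step 3: a smooth profile.} Put $b=\E\tilde f$, $g=\tilde f-b$ and $V=\E\|g\|^2$. Properties 1 and 3 make $b$ nonnegative and non-zero. For $t\in[-1,1]$, let $\psi(t)$ be the rotation-invariant average of $\ip{g(x)}{g(u)}$ over pairs with $\ip xu=t$. The corresponding average of $\tilde K$ is $\|b\|^2+\psi(t)$. Expanding $g$ in spherical harmonics gives, as in [Schoenberg],
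$$\psi=\sum_{j\ge1}a_jP_j,\qquad a_j\ge0,\qquad\sum_{j\ge1}a_j=V,$$
where $P_j$ is the Gegenbauer polynomial of $S$ with $P_j(1)=1$. In particular $|\psi|\le V$.

In each of these averages, both points are good except with probability $O(me^{-cn})$. Hence \eqref{eq:chain} shows that every ordinary pair with $\ip xu=t$ satisfies
\begin{equation}\label{eq:sandwich}
\psi(t-5\eps)-M/n\ \le\ K(x,u)-\|b\|^2\ \le\ \psi(t+5\eps)+M/n.
\end{equation}
Thus $M\le2V+2M/n$, so $M\le3V$. Rescale $f$ so that $V=1$. Then $\|g\|^2\le Cm$ and $\tilde K=\|b\|^2+O(m)$ everywhere.

Laplace's integral formula states that $P_j(t)=\E z^j$, where $z=t+i\zeta\sqrt{1-t^2}$ and $\zeta$ is one coordinate of a uniform unit vector in $\R^{n-1}$. We have $1-|z|^2=(1-t^2)(1-\zeta^2)$. For $|t|\le0.6$, the first two $t$-derivatives of $z^j$ are therefore at most $C(1-\zeta^2)^{-2}$ in modulus, uniformly in $j$. This has bounded expectation, so $|\psi'|+|\psi''|\le C$ on $[-0.6,0.6]$. As $|\psi|\le1$, it follows that
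\begin{equation}\label{eq:taylor}
\psi(t)=\psi(t_0)+\psi'(t_0)(t-t_0)+O((t-t_0)^2)\qquad(|t_0|\le1/2,\ |t|\le1).
\end{equation}
For uniform $u$ we have $\E\psi(\ip xu)=0$, and so $\psi(0)=O(1/n)=O(\eps)$.

By \eqref{eq:sandwich}, $K(x,u)=\|b\|^2+\psi(\ip xu)+O(\eps)$ on ordinary pairs. Averaging $\tilde K(x,u)$ over $u$ gives $\ip{g(x)}b=O(\eps)$ for good $x$. Consequently
\begin{equation}\label{eq:g}
\ip{g(x)}{g(u)}=\psi(\ip xu)+O(\eps)\quad\text{for ordinary pairs of good points.}
\end{equation}
For good $x$, the distance from $f(x)/\|f(x)\|$ to $b/\|b\|$ is at most $2\|g(x)\|/\|b\|$. So $\kappa(f)\le4/\|b\|^2+1/n$, and hence $\kappa(f)\le8/\|b\|^2$.

\emph{Step 4: the slope.} Put $\alpha=\psi'(0)$ and
$$H(x,u)=\frac{\ip{g(x)}{g(u)}-\alpha\ip xu}{\sqrt{(1+\|g(x)\|^2)(1+\|g(u)\|^2)}}.$$
Always $|H|\le C$. For independent uniform $x,u$, \eqref{eq:taylor} and \eqref{eq:g} give $|H|\le C(\eps+\ip xu^2)$ except with probability $e^{-cn}$. Let $p\le m$ be a positive even integer. Both $\E\ip xu^{4p}$ and $e^{-cn}$ are at most $(Cp/n)^{2p}$, so
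$$\E H(x,u)^{2p}\le\big(C(\eps+p/n)\big)^{2p}.$$
The kernel $H$ is a sum of $m+n$ products of a function of $x$ and a function of $u$. Hence $H^p$ is a sum of $\binom{m+n+p-1}{p}\le(Cm/p)^p$ such products. The squared trace of an operator is at most its rank times its squared Hilbert--Schmidt norm. Applied to $H^p$, this gives
$$\big(\E H(x,x)^p\big)^{1/p}\le C\sqrt{m/p}\,(\eps+p/n).$$
Take $p$ between $\delta^2n^2/m$ and $2\delta^2n^2/m$. The right side is then at most $C(c_0/\delta+\delta)$. This is below $1/100$ if first the constant $\delta$ and then $c_0$ are small. By Markov's inequality,
$$\|g(x)\|^2-\alpha\le(1+\|g(x)\|^2)/50$$
except with probability $2^{-p}$. Since $p\ge\delta^2\log^2n$, averaging gives $1-\alpha\le1/25+Cm2^{-p}\le1/2$.

\emph{Step 5: smoothing.} For $y\in\R^k$ with $\|y\|\le0.4$, let $x_y=(y,\sqrt{1-\|y\|^2}\,\xi)$, where $\xi$ is a uniform unit vector in $\R^{n-k}$. Put $F(y)=\E g(x_y)$, so that $b+F(y)=\E\tilde f(x_y)$ is nonnegative. The point $x_y$ can be bad only if $|\ip{(0,\xi)}{z_j}|>0.1$ for some $j$. So independently drawn $x_y$ and $x_{y'}$ form an ordinary pair of good points except with probability $O(me^{-cn})$. Their dot product has mean $\ip y{y'}$ and variance $O(1/n)$. Averaging \eqref{eq:g} and using \eqref{eq:taylor} proves \eqref{eq:F}.
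\end{proof}

Next we bound the offset. A nonnegative unit with a small mean cannot respond linearly to a sparse input, whose non-zero coordinates are large. We show that the linear response of the units to dense inputs loses only about $\sqrt\eps$ each time the support of the input is halved.

\begin{lemma}
Assume \eqref{eq:range}. If $b,F,\psi$ are as in Lemma 1, then $\|b\|^2\ge c\min\{e^{c\lambda},\,n^2/m\}$.
\end{lemma}

\begin{proof}
Extend $F$ by zero to $\R^k$. Then $b+F$ is nonnegative and $\|F\|\le C$ everywhere. Let $r\le0.1$ be an absolute constant, chosen in Step 2. Call a random vector $Z\in\R^k$ \emph{diffuse on $I$} if it vanishes outside the coordinate set $I$, and its coordinates in $I$ are independent and centered, have variance $r^2/|I|$, and are either all Gaussian or all Laplace. By Chebyshev's inequality, $\|Z\|>0.2$ has probability $O(1/|I|)$.

\emph{Step 1: a mean value property.} If $Z$ is diffuse on a set of size $s$ and $\|y\|\le0.2$, then
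\begin{equation}\label{eq:mean}
\|\E F(y+Z)-F(y)\|^2\le C(\eps+1/s).
\end{equation}
Indeed, replacing $Z$ by $\bar Z=Z\mathbf 1_{\|Z\|\le0.2}$ changes the expectation by $O(1/s)$. After this replacement, \eqref{eq:F} shows that the left side is
$$\E\,\psi(\ip{y+\bar Z}{y+\bar Z'})-2\,\E\,\psi(\ip{y+\bar Z}y)+\psi(\|y\|^2)+O(\eps),$$
where $\bar Z'$ is an independent copy of $\bar Z$. Both random arguments have mean $\|y\|^2$ and variance $O(1/s)$, so Taylor's theorem gives \eqref{eq:mean}.

\emph{Step 2: responsive units.} Let $Y\sim N(0,r^2I_k/k)$, and let $L=(k/r^2)\,\E[F(Y)Y^{\mathsf T}]$ have rows $\ell_1,\dots,\ell_m$. We claim that the projection $P_W$ onto any subspace $W$ of dimension at least $k/2$ satisfies
\begin{equation}\label{eq:rows}
\sum_i\|P_W\ell_i\|^2\ge k/8.
\end{equation}
Let $\beta_j$ be the squared $L^2$ norm of the degree $j$ Hermite component of $\E[F(Y)\mid P_WY]$. Then $\beta_1=(r^2/k)\sum_i\|P_W\ell_i\|^2$. For $\rho\in[0,1]$, let $Y'$ be a copy of $Y$ that is $\rho$-correlated with $Y$ on $W$ and independent of it on $W^\perp$. By Lemma 1,
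$$\Gamma(\rho):=\sum_j\beta_j\rho^j=\E\ip{F(Y)}{F(Y')}=\psi'(0)\,\rho\,r^2\,\frac{\dim W}{k}+O(r^4+\eps),$$
with an implied constant that does not depend on $r$. Comparing the coefficients of each $\beta_j$ gives
$$\beta_1\ge4\Gamma(1/2)-\Gamma(1)-3\Gamma(0)\ge r^2/4-C(r^4+\eps).$$
This is at least $r^2/8$ if first $r$ and then $c_0$ are small, which proves \eqref{eq:rows}.

Let $s_0$ be the largest power of two that is at most $k/2$. We choose $s_0$ rows one at a time. Let $W$ be the orthogonal complement of the rows chosen so far. Since $\sum_i(m^{-1/2}+b_i/\|b\|)^2\le4$, by \eqref{eq:rows} some row has
$$\|P_W\ell_i\|\ge\sqrt{k/32}\,\big(m^{-1/2}+b_i/\|b\|\big).$$
This row is new. Choose it and record the unit vector $P_W\ell_i/\|P_W\ell_i\|$. The recorded vectors are orthonormal. Rotating $\R^k$ and permuting the latent units preserve our hypotheses and the law of $Y$. So we may assume, for an absolute constant $c_1>0$, that
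\begin{equation}\label{eq:start}
L_{jj}\ge c_1\sqrt n\,\big(m^{-1/2}+b_j/\|b\|\big)\qquad(1\le j\le s_0).
\end{equation}

\emph{Step 3: changing the input distribution.} Let $Z$ be diffuse on $I$ with coordinate density $q$. For $j\in I$, put
$$\sigma_j(Z)=-q'(Z_j)/q(Z_j),\qquad \theta_j(Z)=\E[\sigma_j(Z)F_j(Z)].$$
The number $\theta_j(Z)$ is the mean of $\partial_jF_j$ in the weak sense, and $\theta_j(Y)=L_{jj}$. We have $\E\sigma_j=0$ and $\E\sigma_j^2\le C|I|$. In the Laplace case, $|\sigma_j|\le C\sqrt{|I|}$ almost surely.

Let $\tilde Z$ be independent of $Z$ and diffuse on $\tilde I\subseteq I$, where $s=|\tilde I|\ge|I|/4$, and let $\tilde q$ be its coordinate density. Since $q'*\tilde q=q*\tilde q'$, for $j\in\tilde I$ we have
$$\E[\sigma_j(Z)F_j(Z+\tilde Z)]=\E[\sigma_j(\tilde Z)F_j(Z+\tilde Z)]=:\tau_j.$$
The Cauchy--Schwarz inequality and \eqref{eq:mean} give
$$\sum_{j\in\tilde I}|\theta_j(Z)-\tau_j|\le Cs\Big(\E\big\|F(Z)-\E[F(Z+\tilde Z)\mid Z]\big\|^2\Big)^{1/2}\le Cs\sqrt{\eps+1/s}.$$
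The same holds with $Z$ and $\tilde Z$ exchanged. Therefore
\begin{equation}\label{eq:step}
\frac1s\sum_{j\in\tilde I}|\theta_j(Z)-\theta_j(\tilde Z)|\le C\big(\sqrt\eps+s^{-1/2}\big).
\end{equation}

\emph{Step 4: halving the support.} Let $Z_I$ be the Laplace vector that is diffuse on $I$, and put
$$\Delta(I)=\frac1{|I|}\sum_{j\in I}\Big(\theta_j(Z_I)-c_1\sqrt n\,\frac{b_j}{\|b\|}\Big).$$
Let $I_0=\{1,\dots,s_0\}$, and let $I_{l+1}$ be the half of $I_l$ on which the summands of $\Delta(I_l)$ are largest. Start from \eqref{eq:start}, and apply \eqref{eq:step} first to $(Y,Z_{I_0})$ and then to each pair $(Z_{I_l},Z_{I_{l+1}})$. After $J$ halvings, with $s=2^{-J}s_0$, we obtain
\begin{equation}\label{eq:lower}
\Delta(I_J)\ge c_1\sqrt{n/m}-C\big((J+1)\sqrt\eps+s^{-1/2}\big).
\end{equation}

Now we use nonnegativity. For $Z=Z_{I_J}$ and $j\in I_J$,
$$\theta_j(Z)=\E\big[\sigma_j(Z)(b_j+F_j(Z))\big]\le C_2\sqrt s\,\big(b_j+\E F_j(Z)\big).$$
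Since $\|F(0)\|^2=O(\eps)$, \eqref{eq:mean} gives
$$s^{-1/2}\sum_{j\in I_J}|\E F_j(Z)|\le\|\E F(Z)\|\le C\big(\sqrt\eps+s^{-1/2}\big).$$
Combining these bounds with \eqref{eq:lower}, we find a constant $C_3\ge c_1$ such that
$$\Big(C_2\sqrt s-\frac{c_1\sqrt n}{\|b\|}\Big)\frac1s\sum_{j\in I_J}b_j\ \ge\ c_1\sqrt{n/m}-C_3(J+1)\sqrt\eps-C_3s^{-1/2}.$$
Take the largest $J$ for which each subtracted term on the right is at most $\frac13c_1\sqrt{n/m}$. This forces $s\ge1$, and $J=0$ qualifies by \eqref{eq:range}. Maximality gives $2^J\ge c\min\{e^{c\lambda},n^2/m\}$. The right side is positive and $b_j\ge0$, so the bracket on the left is positive. Hence $\|b\|^2\ge cn/s\ge c2^J$.
\end{proof}

The next lemma shows that the loss permitted at each scale can be realized.

\begin{lemma}
Let $d\ge n$ and $\mu\ge1$. There is a continuous odd map $h:S\to\R^{2d}$ such that for all $x,u\in S$,
$$|\ip{h(x)}{h(u)}-\ip xu|\le\frac{n}{d\mu^2},\qquad\|h(x)\|_\infty\le\frac R{\sqrt d},\qquad\text{where } R=e^{C\mu}\sqrt{\log(4d/n)}.$$
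\end{lemma}

\begin{proof}
Put $\Psi(j)=j\log(ed/j)$ and $\Psi(0)=0$, so that $j\le\Psi(j)\le2\sqrt{jd}$ for $0\le j\le d$. There is an orthogonal $d\times d$ matrix $U$ whose submatrices satisfy
\begin{equation}\label{eq:U}
\|U_{I,J}\|^2\le C_0\frac{\Psi(|I|)+\Psi(|J|)}d,\qquad\|U_{I,\{1,\dots,n\}}\|^2\le C_0\frac{\Psi(|I|)+n}d
\end{equation}
in operator norm, for all index sets $I,J$. Indeed, for a Haar-random $U$ and fixed unit vectors $v,v'$, the event $|\ip v{Uv'}|>t$ has probability at most $2e^{-dt^2/2}$. Using $1/4$-nets, $\|U_{I,J}\|>2t$ has probability at most $2\cdot9^{|I|+|J|}e^{-dt^2/2}$. There are at most $e^{\Psi(j)}$ sets of size $j$, so a union bound gives \eqref{eq:U} for a large constant $C_0$.

We use the following observation twice. Let $0<q\le d$ and $T^2\ge4C_0\log(4d/q)$. Suppose that $y\in\R^d$ satisfies $\|y_I\|^2\le C_0(\Psi(|I|)+q)/d$ for all $I$. Then
\begin{equation}\label{eq:tail}
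\sum_{i:\,|y_i|>T/\sqrt d}y_i^2\le\frac{2C_0q}d.
\end{equation}
To see this, let $j$ be the number of terms. It suffices to show $\Psi(j)\le q$. Otherwise $jT^2\le2C_0\Psi(j)$, which gives $j\le eq^2/(16d)$. Then $\Psi(j)\le2\sqrt{jd}<q$, a contradiction.

Let $T=C_1\mu^4\sqrt{\log(4d/n)}$ and $\Lambda=C_1\mu$ for a large constant $C_1$, and define
$$\omega(t)=\frac\pi2\min\Big\{1,\ \frac1\Lambda\log_+\frac{|t|\sqrt d}{T}\Big\},$$
where $\log_+=\max\{0,\log\}$. For $x\in S$, put $y=U(x,0)$ and
$$A_i(x)=y_i\cos\omega(y_i),\qquad B_i(x)=y_i\sin\omega(y_i).$$
Then $\|A(x)\|_\infty\le Te^\Lambda/\sqrt d$, and $B(x)$ is supported on $I(x)=\{i:|y_i|>T/\sqrt d\}$. By \eqref{eq:U} and \eqref{eq:tail} with $q=n$,
$$\|B(x)\|^2\le\|y_{I(x)}\|^2\le2C_0n/d.$$

With $y'=U(u,0)$, we have
$$\ip xu-\ip{A(x)}{A(u)}-\ip{B(x)}{B(u)}=\sum_iy_iy_i'\big(1-\cos(\omega(y_i)-\omega(y_i'))\big).$$
Since $z\log^2z\le1$ on $(0,1]$, a non-zero term has modulus at most
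$$C\Lambda^{-2}|y_iy_i'|\log^2|y_i/y_i'|\le C\Lambda^{-2}\max\{|y_i|,|y_i'|\}^2.$$
The term vanishes unless this maximum exceeds $T/\sqrt d$. So the sum has modulus at most
$$C\Lambda^{-2}\big(\|y_{I(x)}\|^2+\|y'_{I(u)}\|^2\big)\le Cn/(d\Lambda^2).$$

It remains to flatten $B(x)$. We have $|I(x)|\le d/T^2$, so $\Psi(|I(x)|)\le2d/T$. If $B(x)\ne0$, then by \eqref{eq:U} the observation applies to $UB(x)/\|B(x)\|$ with $q=2d/T$. Let $D(x)$ be $UB(x)$ with each coordinate clipped to $[-T/\sqrt d,T/\sqrt d]$. As $\|B(x)\|\le1$, \eqref{eq:tail} gives
$$\|D(x)-UB(x)\|\le C\|B(x)\|/\sqrt T.$$
Thus $h=(A,D)$ changes dot products by at most $C(n/d)(\Lambda^{-2}+T^{-1/2})$. This is at most $n/(d\mu^2)$ when $C_1$ is large. Finally, $Te^\Lambda\le R$.
\end{proof}

The three lemmas combine to answer our question.

\begin{prop}
Let $4n\le m\le n^2/\log^2n$, $0<\eps\le1$ and $\lambda=\sqrt{n/(\eps m)}$. Then
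$$c\Big(\frac1n+\frac{e^{-C\lambda}}{\log(m/n)}\Big)\ \le\ \kappa(n,m,\eps)\ \le\ C\Big(\frac m{n^2}+e^{-c\lambda}\Big).$$
The upper bound needs only $n\le m\le n^2/\log^2n$. The lower bound is achieved by a continuous encoder with values in $[1/4,3/4]^m$.
\end{prop}

\begin{proof}
For the upper bound, we may assume $n\ge n_0$, because $\kappa\le1$ and $m/n^2\ge1/n$. We may assume $\eps\ge1/n$, because Property 2 weakens as $\eps$ grows, and $e^{-c\lambda}\le Cm/n^2$ at $\eps=1/n$. We may also assume $\eps\le c_0n/m$, since otherwise $\lambda$ is bounded. Now \eqref{eq:range} holds. Either $\kappa(f)\le2/n$, or Lemmas 1 and 2 give the bound.

For the lower bound, apply Lemma 3 with $d=\lfloor m/4\rfloor\ge m/8$ and $\mu=1+5\lambda$. The error in dot products is at most $\eps/3$. Padding with zeros to length $m$, set
$$f(x)=\tfrac12\mathbf 1+g(x),\qquad g(x)=\frac{\sqrt d}{4R}\big(h(x),-h(x),0\big).$$
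Then $f$ takes values in $[1/4,3/4]^m$ and
$$K(x,u)=\frac m4+\frac d{8R^2}\ip{h(x)}{h(u)},$$
so Properties 1--3 hold. The map $g$ is odd and orthogonal to $\mathbf 1$, and $\|g(x)\|^2\ge cm/R^2$. Therefore
$$1-\kappa(f)=\Big\|\E\frac{f}{\|f\|}\Big\|^2\le\frac{m/4}{m/4+cm/R^2},$$
which gives $\kappa(f)\ge c/R^2\ge ce^{-C\lambda}/\log(m/n)$.

Alternatively, let $h(x)$ consist of $\lfloor d/n\rfloor$ copies of $x$, scaled to unit length and padded with zeros. This preserves dot products exactly and allows $R=\sqrt{2n}$, so it gives spread at least $c/n$. We take the better of the two encoders.
\end{proof}

In particular, for large $n$, $4n\le m\le n^{3/2}$ and $\lambda\ge C\log\log(m/n)$,
$$\log\frac1{\kappa(n,m,\eps)}=\Theta\Big(\min\Big\{\sqrt{\frac n{\eps m}},\ \log n\Big\}\Big).$$
The interval $[1/4,3/4]$ lies inside the range of the sigmoid, ReLU and softplus, so both bounds hold for each of these activations.

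A tanh layer can produce signed codes and so can avoid a narrow cone. It meets the same obstruction in how much of its range it can use.

\begin{prop}
Let $4n\le m\le n^2/(2\log^2n)$ and $0<\eps\le1$. Over encoders $f:S\to[-1,1]^m$ with Property 2, the supremum of $\nu(f)=\frac1m\sum_i\operatorname{Var}f_i(x)$ satisfies both bounds of Proposition 1.
\end{prop}

\begin{proof}
The encoders constructed above have $\nu(f)=\E\|g\|^2/m\ge c/R^2$. For the upper bound, $f^+=(\mathbf 1+f,\mathbf 1-f)$ has width $2m$ and score $2m+2K$, so it has Properties 1--3. Up to a fixed isometry,
$$\frac{f^+}{\|f^+\|}=\frac{(1,v)}{\sqrt{1+\|v\|^2}},\qquad v=\frac f{\sqrt m}.$$
Since $\|v\|\le1$, the vector $v$ is a $C$-Lipschitz function of this unit vector. Hence $\nu(f)\le C\kappa(f^+)$, and Proposition 1 applies.
\end{proof}

Proposition 2 also shows that the exponential in Lemma 3 is necessary. Suppose that $h:S\to[-R/\sqrt m,R/\sqrt m]^m$ preserves dot products to within $\eps/2$. Then $\sqrt m\,h/R$ has Property 2 and $\nu\ge(1-\eps)/R^2$. So for $m=4n$, small $\eps$ and $n\to\infty$, the least possible level $R$ is $\exp(\Theta(1/\sqrt\eps))$. For Kashin representations it is $O(1)$.

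Without slack, the optimal spread can be found exactly up to quadratic width.

\begin{prop}
We have $\kappa(n,m,0)=0$ for $m\le n$, and $\kappa(n,m,0)=1/(n+1)$ for $n<m<n(n+3)/2$. For $m\ge5n^2$ we have $\kappa(n,m,0)\ge1/2$.
\end{prop}

\begin{proof}
By Property 2, $K(x,u)=\phi_x(\ip xu)$ for a nondecreasing function $\phi_x$. Fix $|t|<1$. Any two sufficiently close points $x,y$ have a common $u$ with $\ip xu=\ip yu=t$, and then $\phi_x(t)=\phi_u(t)=\phi_y(t)$. By connectedness, $\phi_x(t)=\phi(t)$ does not depend on $x$. Each function $K(\cdot,u)$ lies between $K(-u,u)$ and $K(u,u)$. Finitely many of these functions determine $f$ linearly, so $f$ is bounded.

The integral operator with kernel $K$ commutes with rotations. Its range, which is the span of $f_1,\dots,f_m$ in $L^2(S)$, is therefore a sum of spaces $\mathcal H_j$ of spherical harmonics. The space $\mathcal H_0$ occurs because $\E f\ne0$. Suppose that $f$ is not almost everywhere constant. Then neither is $\phi$, and monotonicity gives $\E[\ip xu\,\phi(\ip xu)]>0$. So $\mathcal H_1$ occurs too, and $m\ge n+1$. This proves the first claim.

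For $j\ge2$ we have $\dim\mathcal H_j\ge n(n+1)/2-1$, so no further space fits when $m<n(n+3)/2$. Then $f(x)=b+Qx$ almost everywhere. Rotation invariance of $K$ forces $Q^{\mathsf T}b=0$ and $Q^{\mathsf T}Q=\gamma I$ for some $\gamma\ge0$. Nonnegativity says that each $b_i$ is at least the norm of the $i$th row of $Q$. Thus $\|b\|^2\ge n\gamma$ and
$$\kappa(f)=\frac\gamma{\|b\|^2+\gamma}\le\frac1{n+1}.$$
Equality holds in $\R^{n+1}$ when $Q$ is an isometry onto $\mathbf 1^\perp$ and $b=\sqrt{n/(n+1)}\,\mathbf 1$. Padding with zeros gives equality for the larger widths in this range.

For the last claim, take a list of $N\le4n^2$ vectors $s\in\{\pm1\}^n$ such that a uniformly chosen one has unbiased, $4$-wise independent coordinates [Alon--Babai--Itai]. Use the $N$ units $(1+\ip sx)^2/\sqrt N$ and the $n$ units $\sqrt2\,x_j^2$. Expanding gives $K(x,u)=4+4t+2t^2$ with $t=\ip xu$, which increases on $[-1,1]$. The spread is $1-(4+2/n)/10\ge1/2$.
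\end{proof}

The occurrence of $\mathcal H_1$ in this proof uses only Property 2. So for $n\ge3$, every encoder that meets the hypotheses of [Susman] with $m<n$ is almost everywhere constant on $S$, whatever its activation. Under exact order preservation, the choice of activation matters only once the width reaches the dimension of the features.

\section{Conclusion}
A positive latent activation keeps codes away from zero, but together with order preservation it also forces them to be nearly parallel. At any fixed ratio $m/n\ge4$ and small $\eps$, the best spread is $\Theta(1/n)+\exp(-\Theta(1/\sqrt\eps))$. Affine encoders are thus optimal up to a constant factor until the slack reaches order $1/\log^2n$, and beyond that point a nonlinear encoder does much better. In the range where our bounds match, a spread $\kappa$ well above the floor costs a width of order $n/(\eps\log^2(1/\kappa))$.

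Two gaps remain when $m/n$ is unbounded. We have not determined whether the factor $\log(m/n)$ is necessary, or where the floor lies between $1/n$ and $m/n^2$. Our upper bound also relies on order being preserved for all unit vectors, including ones that a given catalog may not contain. It would be useful to know which finite or structured feature sets force the same collapse.

\end{document}
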